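# On the exact order of loss inflation in variable selection for normal linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider selection among all subsets of $p$ regressors, with normal errors, least squares fits and a regression function that need not lie in any candidate model. Loss efficiency compares a rule with the Oracle that minimizes the realized loss. We determine how closely this Oracle can be followed when no separation condition is imposed on the models. For bounded signal-to-noise ratio and $n>2p$ observations, the minimax ratio of risk to the Oracle's expected loss is of order $\log p$ over designs of bounded condition number, $p^{1/3}$ over designs whose correlation matrix has eigenvalues bounded away from zero, and $p^{2/3}$ over all designs. One Bayes rule based on a $g$-prior, with unknown variance, attains all three orders. Rules that return a best-fitting subset of some size, including the usual posterior modes, lose further factors $\sqrt{\log p}$ and $\log p$ in the last two classes. We also show that the Oracle's expected loss equals, up to constant factors, the minimum of a least squares criterion with a capped $\ell_{3/2}$ penalty, provided the smallest eigenvalue is at least a constant exceeding $1/3$. The threshold $1/3$ cannot be lowered.

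**Keywords** Loss efficiency · Oracle · Minimax risk · Variable selection · $g$-prior

## 1 Introduction

A variable selection rule is often judged by comparing its fit with the best fit offered by any candidate model. Let

$$y=\mu+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I),$$

and let $X=(x_1,\dots,x_p)$ be a design matrix with centered columns of unit length, where $n,p\ge3$. Then $\Sigma=X'X$ is the correlation matrix of the regressors. The model space $\mathcal A$ consists of the subsets $\alpha$ of $\{1,\dots,p\}$ with linearly independent columns, including the empty set. Let $P_\alpha$ be the projection onto the span of $\mathbf 1$ and $\{x_j:j\in\alpha\}$. The squared bias, loss and risk of the least squares fit are

$$B(\alpha)=\frac{\|\mu-P_\alpha\mu\|^2}{\sigma^2},\qquad L(\alpha)=\frac{\|P_\alpha y-\mu\|^2}{\sigma^2},\qquad R(\alpha)=B(\alpha)+|\alpha|+1 .$$

The best model can be defined in two ways. The *loss Oracle* $\alpha^L$ minimizes $L(\alpha)$, and the *risk Oracle* minimizes $R(\alpha)$. Put

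$$\ell=\ell(\mu)=E\min_{\alpha}L(\alpha),\qquad r=r(\mu)=\min_\alpha R(\alpha).$$

Since every model contains the intercept, $1\le\ell\le r$.

Li (1987) and Shao (1997) use the first Oracle: a rule $\hat\alpha$ is loss efficient if $L(\hat\alpha)/L(\alpha^L)\to1$ in probability. Their conditions make loss and risk uniformly equivalent, so the two Oracles perform alike. Mukhopadhyay, Samanta and Chakrabarti (2015) proved loss efficiency over all subsets for the posterior mode under the $g$-prior of Zellner (1986). When all models are false and $p$ grows, their assumptions force every $B(\alpha)$ to be of larger order than $p$. In that case the full model is itself loss efficient. What can be achieved against the loss Oracle when bias and variance compete is left open.

Much more is known about the second Oracle. Foster and George (1994) and Donoho and Johnstone (1994) found that the price of following it is of order $\log p$. Bounds of this order hold for every design (Birgé and Massart 2001; Leung and Barron 2006; Rigollet and Tsybakov 2011). Later comparisons, such as Tibshirani and Rosset (2019) and Cui and Yang (2026), also use Oracles defined by risk. We know of no corresponding minimax theory for the loss Oracle over all subsets.

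We supply such a theory, and the answer turns out to be polynomial in $p$. For a fixed $A\ge1$, we use the assumption

**(A.1)** $\quad\|\mu-\bar\mu\mathbf 1\|^2\le An\sigma^2$.

For fixed $\kappa\ge1$ and $0<\phi<1$, consider three classes of designs:

$$\mathcal X_1=\{\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)\},\qquad \mathcal X_2=\{\lambda_{\min}(\Sigma)\ge\phi\},\qquad \mathcal X_3=\{\text{all designs}\}.$$

The *loss inflation* of an estimator $\hat\mu$ on a class is the supremum of $E\|\hat\mu-\mu\|^2/(\sigma^2\ell)$ over designs in the class and parameters satisfying (A.1). For $n>2p$ and large $p$, we obtain the following exact orders.

| Class | Largest $r/\ell$ | Least loss inflation, all estimators | Least loss inflation, best-subset rules |
|---|---|---|---|
| $\mathcal X_1$ | $1$ | $\log p$ | $\log p$ |
| $\mathcal X_2$ | $p^{1/3}$ | $p^{1/3}$ | $p^{1/3}\sqrt{\log p}$ |
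| $\mathcal X_3$ | $p^{2/3}$ | $p^{2/3}$ | $p^{2/3}\log p$ |

In Sect. 2 we study the loss Oracle itself. In Sect. 3 we give one Bayes rule that is optimal in all three classes, together with matching lower bounds. Sect. 4 shows that no choice of $g$ makes the posterior mode optimal in the last two classes. Sect. 5 contains concluding remarks, and the remaining proofs are in the Appendix (Sect. 6).

The losses and the rules we propose are invariant under changes of location and scale of $y$. We therefore take $\sigma=1$ and $\bar\mu=0$ from now on, so that $L(\alpha)=B(\alpha)+\|P_\alpha\varepsilon\|^2$. The positive constants $c$ and $C$ may change from line to line. They depend at most on $A$, $\kappa$ and $\phi$.

## 2 The loss Oracle

### 2.1 An inequality valid for every design

The loss Oracle gains by choosing a model almost orthogonal to the noise. Our first result limits this gain. Write $H$ for Shannon entropy.

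**Theorem 1** *Let $\tilde\alpha$ be any random element of $\mathcal A$, possibly dependent on $\varepsilon$. Put $\pi_j=P(j\in\tilde\alpha)$ and $v=E\|P_{\tilde\alpha}\varepsilon\|^2$. For every design, the following hold.*

**(a)** *$H(\tilde\alpha)\ge E|\tilde\alpha|\log(1/q)-v/(2q^2)$ for all $0<q\le1$.*

**(b)** *$\sum_j\pi_j^3\le \mathrm e^3v$. In particular, $E|\tilde\alpha|\le \mathrm e\,v^{1/3}p^{2/3}$.*

The first step of the proof is the usual entropy bound for selection bias; see Russo and Zou (2020).

*Proof* Let $\rho$ be the law of $\tilde\alpha$. If $E\exp F_\alpha(\varepsilon)\le1$ for each fixed $\alpha$, Jensen's inequality gives

$$EF_{\tilde\alpha}-H(\tilde\alpha)=E\log\big(\rho_{\tilde\alpha}\mathrm e^{F_{\tilde\alpha}}\big)\le\log E\sum_\alpha\rho_\alpha \mathrm e^{F_\alpha}\le0. \tag{1}$$

Discard the columns with $\pi_j=0$ and order the others so that $\pi_1\ge\pi_2\ge\cdots$. Apply the Gram–Schmidt process to the columns of $\alpha$ in this order. Let $\xi_{j\alpha}$ be the coordinate of $\varepsilon$ along the unit vector produced by $x_j$. For fixed $\alpha$, these coordinates are independent $N(0,1)$ variables with $\sum_{j\in\alpha}\xi_{j\alpha}^2\le\|P_\alpha\varepsilon\|^2$. Moreover, $\xi_{j\alpha}$ depends on $\alpha$ only through $\alpha\cap\{1,\dots,j\}$.

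Since $E\exp\{-\xi^2/(2q^2)\}\le q$ for standard normal $\xi$, (1) applies to

$$F_\alpha=\sum_{j\in\alpha}\Big\{\log\frac1{q_j}-\frac{\xi_{j\alpha}^2}{2q_j^2}\Big\} \tag{2}$$

for any positive $q_j$. Taking $q_j=q$ proves (a).

For (b), let $v_j=E[\xi_{j\tilde\alpha}^2;\,j\in\tilde\alpha]$ and $q_j=\mathrm e^{-3/2}\pi_j$. Apply (1) to $\tilde\alpha\cap\{1,\dots,J\}$, whose entropy is at most $\sum_{j\le J}\pi_j\log(\mathrm e/\pi_j)$. After cancellation,

$$\sum_{j\le J}\big(\mathrm e^3v_j/\pi_j^2-\pi_j\big)\ge0\qquad\text{for every }J.$$

The weights $\pi_j^2$ are nonincreasing, so summation by parts gives $\sum_j(\mathrm e^3v_j-\pi_j^3)\ge0$. Now use $\sum_jv_j\le v$. The last assertion follows from Hölder's inequality. □

### 2.2 The size of the Oracle's loss

For a design of full column rank, define

$$b(\mu)=1+\min_{\beta\in\mathbb R^p}\Big\{\|\mu-X\beta\|^2+\sum_{j=1}^p\min\big(|\beta_j|^{3/2},1\big)\Big\}. \tag{3}$$

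**Theorem 2** *The constants below depend only on $\phi$, and (A.1) is not required.*

**(a)** *For every $X\in\mathcal X_2$ and every $\mu$, $\ \ell(\mu)\ge c\,b(\mu)$.*

**(b)** *If $\phi>1/3$, then also $\ell(\mu)\le C\,b(\mu)$ for every $X\in\mathcal X_2$ and every $\mu$.*

**(c)** *If $\phi<1/3$, then $\ell(\mu)/b(\mu)$ is unbounded as $n$, $p$, $\mu$ and $X\in\mathcal X_2$ vary.*

We use Maurey's sampling argument (Pisier 1981). Suppose that $\tilde\alpha$ includes the columns independently with probabilities $\theta_j$, where $\theta_j>0$ whenever $\beta_j\ne0$. The vector $\sum_{j\in\tilde\alpha}\beta_jx_j/\theta_j$ belongs to the model $\tilde\alpha$ and has mean $X\beta$. Hence

$$EB(\tilde\alpha)\le\|\mu-X\beta\|^2+\sum_{j:\,\beta_j\ne0}\beta_j^2(\theta_j^{-1}-1). \tag{4}$$

*Proof of (a).* Write $P_{\alpha^L}\mu=X\gamma$, where $\gamma$ is random and supported on $\alpha^L$. Put $\beta=E\gamma$ and $\pi_j=P(j\in\alpha^L)$. Then

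$$\ell\ge E\|\mu-X\gamma\|^2\ge\|\mu-X\beta\|^2+\phi\sum_j\operatorname{Var}\gamma_j .$$

By the Cauchy–Schwarz inequality, $\beta_j^2\le\pi_jE\gamma_j^2$. If $\pi_j\le1/2$, this gives $\beta_j^2\le2\pi_j\operatorname{Var}\gamma_j$, and therefore

$$|\beta_j|^{3/2}\le(2\operatorname{Var}\gamma_j)^{3/4}(\pi_j^3)^{1/4}\le2\operatorname{Var}\gamma_j+\pi_j^3 .$$

If $\pi_j>1/2$, the $j$th penalty term in (3) is at most $8\pi_j^3$. Sum over $j$, and use Theorem 1(b) and $\ell\ge1$. □

*Proof of (b).* Let $\beta$ attain the minimum in (3), and put $z=X'\varepsilon\sim N(0,\Sigma)$. For every $\alpha$,

$$\|P_\alpha\varepsilon\|^2\le n\bar\varepsilon^2+\phi^{-1}\sum_{j\in\alpha}z_j^2. \tag{5}$$

On an enlarged probability space, write $z=s+\sqrt\phi\,\zeta$, where $s\sim N(0,\Sigma-\phi I)$ and $\zeta\sim N(0,I)$ are independent. Given $s$, the $z_j$ are independent, and the density of $z_j$ on $[-1,1]$ is at least

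$$\omega_j=(2\pi)^{-1/2}\exp\{-(1+|s_j|)^2/(2\phi)\}.$$

We construct $\tilde\alpha$ using independent auxiliary coins. Columns with $\beta_j=0$ are omitted, and columns with $|\beta_j|>1$ are included. For the others, $\theta_j$ denotes the inclusion probability given $s$.

- If $0<|\beta_j|\le\omega_j$, put $t_j=(|\beta_j|/\omega_j)^{1/2}$. Include $j$ only when $|z_j|\le t_j$, using the coin to reduce the probability to $\theta_j=t_j\omega_j$.
- If $\omega_j<|\beta_j|\le1$, include $j$ with probability $\theta_j=|\beta_j|$, using the coin alone.

In both cases,

$$\frac{\beta_j^2}{\theta_j}\le\frac{|\beta_j|^{3/2}}{\sqrt{\omega_j}},\qquad E[z_j^2;\,j\in\tilde\alpha\mid s]\le(1+s_j^2)\frac{|\beta_j|^{3/2}}{\sqrt{\omega_j}} .$$

Now $s_j\sim N(0,1-\phi)$. Thus $E[(1+s_j^2)\omega_j^{-1/2}]$ is finite when $1/(4\phi)<1/\{2(1-\phi)\}$, that is, when $\phi>1/3$. The inclusions are independent given $s$, so (4) applies conditionally. Together with (5), it gives $\ell\le EL(\tilde\alpha)\le Cb(\mu)$. □

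Part (c) is proved in the Appendix.

**Remark 1** Taking $\theta_j=\min(|\beta_j|,1)$ in (4) shows that $r(\mu)$ is within a factor two of (3) with the exponent $3/2$ replaced by $1$. For $\phi>1/3$, the whole effect of seeing the noise is therefore to change this exponent from $1$ to $3/2$.

**Corollary 1** *Let $\tau=\max(1,p/\ell)$. For every $\mu$, we have $r\le C\ell$ on $\mathcal X_1$, $\ r\le C\ell\tau^{1/3}$ on $\mathcal X_2$, and $r\le C\ell\tau^{2/3}$ on $\mathcal X_3$.*

*Proof* For every design, Theorem 1(b) gives

$$r\le ER(\alpha^L)\le2\ell+\mathrm e\,\ell^{1/3}p^{2/3}. \tag{6}$$

On $\mathcal X_2$, let $\beta$ attain (3) and put $S=\{j:|\beta_j|>1\}$. For $0<\delta\le1$, let $\alpha_\delta$ contain $S$ and include each other $j$ independently with probability $\theta_j=\delta|\beta_j|^{1/2}$. By Theorem 2(a), (4) and Hölder's inequality,

$$\begin{gathered}|S|\le C\ell,\qquad EB(\alpha_\delta)\le C\ell/\delta,\\ \sum_{j\notin S}\theta_j^3\le C\delta^3\ell,\qquad E|\alpha_\delta|\le C\ell+C\delta\ell^{1/3}p^{2/3}.\end{gathered} \tag{7}$$

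Take $\delta=\tau^{-1/3}$.

On $\mathcal X_1$, all eigenvalues lie in $[1/\kappa,\kappa]$, so Theorem 2(a) again applies. With the same $\beta$ and $S$,

$$R(S)\le2\|\mu-X\beta\|^2+2\kappa\sum_{j\notin S}\beta_j^2+|S|+1\le C\ell. \tag{8}$$

□

### 2.3 Irrelevant regressors

The Oracle's advantage does not require a specially constructed design.

**Theorem 3** *Let $X$ be obtained by centering and scaling a matrix of independent standard normal entries, independent of $\varepsilon$. Let $\mu$ be fixed, with $n/A\le\|\mu\|^2\le An$. With the expectation taken over both $X$ and $\varepsilon$,*

$$c\{1+\min(n,n^3/p^2)\}\le E\min_\alpha L(\alpha)\le C\{1+\min(n,n^3/p^2)\}.$$

The proof is given in the Appendix.

**Remark 2** These regressors carry no information about $\mu$. Nevertheless, the Oracle's expected loss per observation tends to zero exactly when $p/n\to\infty$. It has the parametric order $1/n$ exactly when $p$ is at least of order $n^{3/2}$.

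### 2.4 Errors that are not normal

**Proposition 1** *Let the errors be independent, with mean zero and variance one.*

**(a)** *If their densities are bounded by $K$, then Theorem 2(a) and Corollary 1 remain true, with constants depending also on $K$.*

**(b)** *If they are uniform on $\{-1,1\}$ and $n>2p$, then every estimator has loss inflation at least $cp$ on $\mathcal X_3$.*

The proof is given in the Appendix. By (b), moment conditions alone cannot give the exponent $2/3$.

## 3 Loss inflation

Put

$$f_1(x)=1+\log x,\qquad f_2(x)=x^{1/3},\qquad f_3(x)=x^{2/3}.$$

### 3.1 An optimal Bayes rule

Use the prior $1/\sigma^2$ for the intercept and variance, and Zellner's prior $N(0,g\sigma^2(X_\alpha'X_\alpha)^{-1})$ for the coefficients of model $M_\alpha$. Choose

$$g=\tfrac12,\qquad p(M_\alpha)\propto2^{-|\alpha|}\binom p{|\alpha|}^{-1}. \tag{9}$$

Write $T=\|y-\bar y\mathbf 1\|^2$ and $\mathrm{RSS}_\alpha=\|y-P_\alpha y\|^2$. The standard formula for the marginal likelihood (Mukhopadhyay et al. 2015, Eq. (7)) gives the posterior probabilities

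$$w_\alpha\propto\nu_\alpha\big(T+\tfrac12\mathrm{RSS}_\alpha\big)^{-(n-1)/2},\qquad \nu_\alpha=6^{-|\alpha|/2}\binom p{|\alpha|}^{-1}. \tag{10}$$

Let $\hat\alpha_B$ be a model whose fit $P_\alpha y$ is nearest to $\sum_{\alpha'} w_{\alpha'} P_{\alpha'} y$. The Bayes estimate under $M_\alpha$ is $\frac23\bar y\mathbf 1+\frac13P_\alpha y$. Hence $\hat\alpha_B$ is also the model whose Bayes estimate has the least posterior expected squared error. It is the optimal predictive model in the sense of Barbieri and Berger (2004).

**Theorem 4** *Assume (A.1), and let $\tau=\max(1,p/\ell)$. For $i=1,2,3$ and every $X\in\mathcal X_i$,*

$$EL(\hat\alpha_B)\le C\,\ell\,f_i(\tau).$$

The rule does not use $\sigma$, $A$, $\ell$ or the design class. On $\mathcal X_3$ the result includes $p\ge n$.

### 3.2 Lower bounds

**Theorem 5** *There is a constant $C_0$, depending only on $\phi$, with the following property. Let $n>2p$, $C_0\le t\le p$ and $i\in\{1,2,3\}$. There are a design $X\in\mathcal X_i$ of full column rank and a finite set $\Theta$ of centered vectors such that $\|\mu\|^2\le n$ and $\ell(\mu)\le t$ on $\Theta$, and*

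$$\max_{\mu\in\Theta}E\|\hat\mu-\mu\|^2\ge c\,t\,f_i(p/t)$$

*for every estimator $\hat\mu$, even if $\sigma$ is known. For $i=2,3$, we also have $r(\mu)\ge c\,t\,f_i(p/t)$ on $\Theta$.*

Theorems 4 and 5 are proved in the Appendix. The function $t\mapsto tf_i(p/t)$ is increasing on $[1,p]$. Thus, when the Oracle's expected loss is at most $t$, the worst-case minimax risks in the three classes have the orders

$$t\log(\mathrm ep/t),\qquad t^{2/3}p^{1/3},\qquad t^{1/3}p^{2/3}.$$

The rule $\hat\alpha_B$ attains them for all $t\in[C_0,p]$ at once. Taking $t=C_0$ and using Corollary 1 gives the first two columns of orders in the table.

**Remark 3** The upper bounds also hold in probability for the realized loss ratio. The function $\sqrt{L(\alpha^L)}$ is 1-Lipschitz in $\varepsilon$, so its variance is at most one. Also, $L(\alpha^L)\ge n\bar\varepsilon^2\sim\chi_1^2$. Using the first fact for large $\ell$ and the second for bounded $\ell$, we see that $\ell/L(\alpha^L)$ is uniformly bounded in probability. Hence $L(\hat\alpha_B)/L(\alpha^L)=O_p(f_i(\tau))$ under the conditions of Theorem 4.

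## 4 On the choice of $g$ and of the reported model

Call a rule a *best-subset rule* if it always returns a model with the least residual sum of squares among models of the same size. AIC, BIC and the risk inflation criterion are of this kind. So is the posterior mode under any $g$-prior or mixture of $g$-priors, provided the model probabilities and the distribution of $g$ depend on a model only through its size.

**Theorem 6** **(a)** *Let $n>2p$ and let $p$ be sufficiently large. Every best-subset rule has loss inflation at least $cp^{1/3}\sqrt{\log p}$ on $\mathcal X_2$, and at least $cp^{2/3}\log p$ on $\mathcal X_3$.*

**(b)** *The mode $\hat\alpha_M$ of (10) has loss inflation at most $C\log p$, $Cp^{1/3}\sqrt{\log p}$ and $Cp^{2/3}\log p$ on $\mathcal X_1$, $\mathcal X_2$ and $\mathcal X_3$, respectively.*

The proof is given in the Appendix. Part (a) covers the choices $g=n$, $g=p^2$ and $g=n^2$.

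Theorem 1(a) explains why $\hat\alpha_B$ does better. If the Oracle attains a small loss with large models, it must be choosing among many models of small bias. The rule $\hat\alpha_B$ benefits from their total prior probability, whereas the mode compares them one at a time.

## 5 Concluding remarks

For designs of bounded condition number, the two Oracles are equivalent up to constants. Bounding only the smallest eigenvalue is not enough. The lower bound of order $p^{1/3}$ is attained by blocks of equicorrelated regressors, with an arbitrarily small fixed positive correlation. A large loss ratio in a simulation with such a design need not indicate a poor rule.

Our results concern orders of magnitude and least squares fits. We have not optimized the dependence on $\kappa$ and $\phi$, and Theorem 2 leaves the case $\phi=1/3$ undecided. We make no claim about the cost of computing $\hat\alpha_B$, or about posterior model consistency under (9).

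## 6 Appendix

We begin with an inequality for the posterior (10). It follows the variational method used for tempered posteriors and exponential weights (Zhang 2006; Leung and Barron 2006). Here the small value of $g$ supplies the tempering.

**Lemma 1** *Assume (A.1). For every random model $\tilde\alpha$ and every $0<q\le1$,*

$$EL(\hat\alpha_B)\le C\{ER(\tilde\alpha)+\Gamma\},\qquad \Gamma=pq+E|\tilde\alpha|\log(1/q)-H(\tilde\alpha).$$

*Moreover, $EL(\hat\alpha_M)\le C\min_\alpha\{R(\alpha)+|\alpha|\log p\}$.*

*Proof* Put $\bar m=\sum_\alpha w_\alpha P_\alpha y$. By the definition of $\hat\alpha_B$,

$$L(\hat\alpha_B)\le2\sum_\alpha w_\alpha\|P_\alpha y-\bar m\|^2+2\|\bar m-\mu\|^2=2\sum_\alpha w_\alpha L(\alpha).$$

Let $G$ be the event $\frac34\le T/(n-1)\le4(A+1)$. The variable $T$ is stochastically larger than $\chi^2_{n-1}$, and $T\le2An+2\|\varepsilon-\bar\varepsilon\mathbf 1\|^2$. Hence $P(G^c)\le2\mathrm e^{-cn}$. Every loss is at most $An+\|\varepsilon\|^2$, so $G^c$ contributes at most $C$ to either risk.

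Define

$$U_\alpha=\mathrm{RSS}_\alpha-\|\varepsilon\|^2=B(\alpha)+2\varepsilon'(I-P_\alpha)\mu-\|P_\alpha\varepsilon\|^2 .$$

Then $E|U_\alpha|\le2R(\alpha)$. Put $\eta_1=1/\{24(A+1)\}$ and $\eta_2=1/3$. On $G$, the derivative of $x\mapsto-\frac{n-1}2\log(T+x/2)$ on $[0,T]$ lies in $[-\eta_2,-\eta_1]$. Extend this function linearly outside $[0,T]$, shift its argument by $\|\varepsilon\|^2$, and subtract a constant. We obtain $w_\alpha\propto\nu_\alpha\exp\psi(U_\alpha)$ for a random function $\psi$ satisfying

$$-|u|\le\psi(u)\le\max(-\eta_1u,-\eta_2u).$$

Let $\eta_0=\eta_1/3$. The two random terms in $U_\alpha$ are independent, so for $\eta\in\{\eta_1,\eta_2\}$,

$$E\mathrm e^{\eta_0L(\alpha)-\eta U_\alpha}=\mathrm e^{(\eta_0-\eta+2\eta^2)B(\alpha)}(1-2\eta-2\eta_0)^{-(|\alpha|+1)/2}\le2^{|\alpha|+1}.$$

Consequently,

$$Z=\sum_\alpha\nu_\alpha \mathrm e^{\eta_0L(\alpha)}\big(\mathrm e^{-\eta_1U_\alpha}+\mathrm e^{-\eta_2U_\alpha}\big)$$

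satisfies $EZ\le4\sum_{k\ge0}(2/\sqrt6)^k\le C$.

For a probability vector $\rho$ on $\mathcal A$, set

$$J(\rho)=\sum_\alpha\rho_\alpha\{\psi(U_\alpha)+\log(\nu_\alpha/\rho_\alpha)\}.$$

On $G$, Jensen's inequality shows that $w$ maximizes $J$ and that, for every $\rho$,

$$J(\rho)+\eta_0\sum_\alpha\rho_\alpha L(\alpha)\le\log Z\le Z. \tag{11}$$

Since $\binom pkq^k\le \mathrm e^{pq}$, we have $\log(1/\nu_\alpha)\le R(\alpha)+pq+|\alpha|\log(1/q)$. Apply (11) to $w$, and use $J(w)\ge J(\rho)$ with $\rho$ the law of $\tilde\alpha$. On $G$ this gives

$$\eta_0\sum_\alpha w_\alpha L(\alpha)\le Z+\sum_\alpha\rho_\alpha\{|U_\alpha|+R(\alpha)\}+\Gamma .$$

Here $\Gamma\ge0$, by Jensen's inequality and $\sum_\alpha q^{|\alpha|}\le \mathrm e^{pq}$. The vector $\rho$ is nonrandom, so taking expectations proves the first assertion.

The point mass at $\hat\alpha_M$ maximizes $J$ among point masses. The same argument, restricted to point masses and with $q=1/p$, proves the second assertion. □

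**Proof of Theorem 4.** If $\ell>p$, apply Lemma 1 with $q=1$ to a model that spans all the columns. Its risk is at most $3\ell$. Now let $\ell\le p$ and put $\delta=(\ell/p)^{1/3}$.

On $\mathcal X_3$, take $\tilde\alpha=\alpha^L$ and $q=\delta$. Theorem 1(a) gives

$$\Gamma\le p\delta+\frac{\ell}{2\delta^2}=\frac32\,\ell^{1/3}p^{2/3}.$$

Combine this with (6).

On $\mathcal X_2$, take $\tilde\alpha=\alpha_\delta$ and $q=\delta^2$. By independence, $H(\alpha_\delta)\ge\sum_{j\notin S}\theta_j\log(1/\theta_j)$. Using $\log x\le x^2$ and (7),

$$\Gamma\le pq+|S|\log\frac1q+q^{-2}\sum_{j\notin S}\theta_j^3\le\frac{C\ell}{\delta}.$$

Also $ER(\alpha_\delta)\le C\ell/\delta$ by (7).

On $\mathcal X_1$, take $\tilde\alpha=S$ and $q=\ell/p$, and use (8). □

**Two designs.** Let $u_0,\dots,u_d,v_1,\dots,v_p$ be orthonormal and orthogonal to $\mathbf 1$. This requires $n\ge p+d+2$. For $M>0$, put

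$$\Theta_M=\Big\{M\sum_{i=1}^ds_iu_i:\ s_i=\pm1\Big\}.$$

Under the uniform prior on $\Theta_M$, any estimator gets each sign wrong with probability at least $\Phi(-M)$, where $\Phi$ is the standard normal distribution function. Therefore

$$2^{-d}\sum_{\mu\in\Theta_M}E_\mu\|\hat\mu-\mu\|^2\ge dM^2\Phi(-M). \tag{12}$$

In both designs below, each listed column uses its own vector from $v_1,\dots,v_p$. The unused vectors form the remaining columns, which we call *idle*. Both designs have full column rank. Each column involves at most one of $u_1,\dots,u_d$, so on $\Theta_M$,

$$B(\alpha)\ge M^2(d-|\alpha|). \tag{13}$$

The *block design* with correlation $\varrho\in(0,1)$ has the $dh$ columns

$$x_{ij}=\sqrt\varrho\,u_i+\sqrt{1-\varrho}\,v_{ij},\qquad 1\le i\le d,\ 1\le j\le h .$$

Its smallest eigenvalue is at least $1-\varrho$. For $M\le h$, substituting $\beta_{ij}=s_iM/(h\sqrt\varrho)$ in (3) gives

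$$b(\mu)\le1+2\varrho^{-1}dM^{3/2}h^{-1/2}\qquad(\mu\in\Theta_M). \tag{14}$$

The *star design* has $d(2h-1)$ columns, proportional to

$$u_i-au_0+\eta v_{ia},\qquad 1\le i\le d,\quad a\in\mathcal G=\Big\{\frac{j}{h-|j|}:\ j\in\mathbb Z,\ |j|<h\Big\}.$$

**Lemma 2** *Let $d,h\ge2$ and $M^2\le d$. For sufficiently small $\eta>0$, the star design has $\ell(\mu)\le C(1+d/h^2)$ for all $\mu\in\Theta_M$.*

*Proof* We use only models that have one column for each $i$. These columns remain linearly independent at $\eta=0$. By dominated convergence and the finiteness of $\Theta_M$, it suffices to treat $\eta=0$. Since $\mathcal G$ is symmetric, we may take all $s_i=1$.

Let $Q(x)$ be $x$ rounded towards zero to a point of $\mathcal G$. The map $x\mapsto x/(1+|x|)$ sends $\mathcal G$ to the multiples of $1/h$ in $(-1,1)$. It follows that

$$|Q(x)-x|\le(1+|x|)^2/h,\qquad |Q(x)|\ge\tfrac12\ \text{ if }|x|\ge1 .$$

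Put $z_i=u_i'\varepsilon$, $\bar z=d^{-1}\sum_{i=1}^dz_i$, $a_i=Q(z_i-\bar z)$ and $\Delta_i=a_i-(z_i-\bar z)$. Then $E\Delta_i=0$ and $E\Delta_i^2\le C/h^2$.

Let $\alpha$ consist of the columns $u_i-a_iu_0$. Within the span of $u_0,\dots,u_d$, they span the hyperplane with normal $u_0+\sum_ia_iu_i$. Hence

$$\|P_\alpha\varepsilon\|^2\le n\bar\varepsilon^2+(z_0-1)^2+2d\bar z^2+2\sum_i\Delta_i^2,\qquad B(\alpha)=\frac{M^2(\sum_i\Delta_i)^2}{1+\sum_ia_i^2}.$$

The first bound has mean at most $C(1+d/h^2)$.

For the bias, we use Gebelein's (1941) inequality: square-integrable functions of two jointly normal variables have correlation at most the absolute correlation of those variables. The variables $z_i-\bar z$ have pairwise correlation $-1/(d-1)$. Thus $E(\sum_i\Delta_i)^2\le Cd/h^2$.

Outside an event of probability $C\mathrm e^{-cd}$, we have $|\bar z|\le1$ and at least $d/25$ of $|z_1|,\dots,|z_d|$ exceed $2$. In that case $\sum_ia_i^2\ge d/100$. Since always $B(\alpha)\le M^2d$,

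$$EB(\alpha)\le CM^2/h^2+CM^2d\,\mathrm e^{-cd}\le C(1+d/h^2).\qquad\square$$

**Proof of Theorem 2(c).** Use the block design with $\varrho=1-\phi$, $M=1$ and $d=h\to\infty$. By (14), $b(\mu)\le Ch^{1/2}$.

The blocks are mutually orthogonal. Suppose that $x_{ij}'\varepsilon\ge1$ for every $j$ in block $i$. Then this block contributes at least one to the loss of every model. The contribution comes from the noise if the model uses a column of the block, and from the bias otherwise. This event occurs whenever

$$\min_jv_{ij}'\varepsilon\ge-\sqrt{2\log(2h)}\quad\text{and}\quad\sqrt{1-\phi}\,u_i'\varepsilon\ge1+\sqrt{2\phi\log(2h)} .$$

These two events are independent. The first has probability at least $1/2$, and the second has probability $h^{-\phi/(1-\phi)+o(1)}$. Hence $\ell(\mu)\ge h^{1-\phi/(1-\phi)+o(1)}$. The exponent exceeds $1/2$ when $\phi<1/3$. □

**Proof of Theorem 5.** Below, $c_1$ is chosen sufficiently small, and then $C_0$ sufficiently large.

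For $i=3$, use the star design with $M=1$, $d=\lfloor c_1t^{1/3}p^{2/3}\rfloor$ and $h=\lfloor p/(4d)\rfloor$. Lemma 2 gives $\ell\le C(1+c_1^3t)\le t$ on $\Theta_1$.

For $i=2$, use the block design with $\varrho=\min(1-\phi,1/2)$, $M=1$, $d=\lfloor c_1t^{2/3}p^{1/3}\rfloor$ and $h=\lfloor p/(2d)\rfloor$. Its smallest eigenvalue is at least $\max(\phi,1/2)$. Theorem 2(b) and (14) give $\ell\le C(1+c_1^{3/2}t)\le t$ on $\Theta_1$.

In both cases $\|\mu\|^2=d\le n$. The risk bound follows from (12), and (13) gives $r(\mu)\ge d$.

For $i=1$, we use the standard construction for sparse means. Take orthonormal columns, and form $k=\lfloor t/16\rfloor$ disjoint groups of $h=\lfloor p/k\rfloor\ge16$ columns. Independently in each group, give one uniformly chosen column the coefficient $\sqrt{(\log h)/2}$. Then $\ell\le k+1\le t$ and $\|\mu\|^2\le p$.

The mutual information between the data and the choice in one group is at most $(\log h)/4$. By Fano's inequality, every guess of this choice is wrong with probability at least $1/2$. If the candidate nearest to $\hat\mu$ is wrong, the group contributes at least $(\log h)/4$ to the loss. The Bayes risk is therefore at least $k(\log h)/8\ge ctf_1(p/t)$. □

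**Proof of Theorem 6.** (a) Put $M^2=(\log p)/16$. Use the star design with $d=\lfloor p^{2/3}\rfloor$, or the block design with $d=\lfloor p^{1/3}/M\rfloor$. Choose $h$ and $\varrho$ as in the preceding proof, and fix $\mu\in\Theta_M$. For large $p$, (A.1) holds. Also $\ell(\mu)\le C$, by Lemma 2 or by Theorem 2(b) and (14).

There are at least $p/2$ idle columns, and their inner products with $y$ are independent $N(0,1)$ variables. Each has square exceeding $(\log p)/2$ with probability $p^{-1/4+o(1)}$. Since $d\le p^{2/3}$, at least $d$ of them do so with probability tending to one.

On this event, let $\alpha$ be a best subset of any size. If $|\alpha|\le d/2$, then $L(\alpha)\ge M^2d/2$ by (13). If $|\alpha|>d/2$, compare it with a model of the same size containing $\lceil d/2\rceil$ of these idle columns. This gives

$$\|P_\alpha y\|^2\ge\frac d4\log p=4\|\mu\|^2 ,$$

so $L(\alpha)\ge\|\mu\|^2=M^2d$. Every best-subset rule thus has risk at least $cM^2d$, which is the asserted order in each case.

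(b) Use the second assertion of Lemma 1. On $\mathcal X_1$, take $\alpha=S$ and apply (8). On $\mathcal X_2$, average over $\alpha_\delta$ with $\delta=p^{-1/3}(\log p)^{-1/2}$ and apply (7). On $\mathcal X_3$, average over $\alpha^L$ and apply (6). In each case, divide by $\ell\ge1$. □

**Proof of Theorem 3.** The upper bound uses the smallness of a cell cut out by random hyperplanes. This idea, and a similar rate, appear in the theory of consistent reconstruction (Powell and Whitehouse 2016).

Work in $\mathbf 1^\perp$, of dimension $N=n-1$. Scaling does not change the models, so we may take the $x_j$ to be standard normal in this space. Put $m=100N$. If $p<5m$, the empty model gives the upper bound. Otherwise put $t=5m/p\le1$.

Condition on $\varepsilon$, and let $u$ be the unit vector in the direction of $\varepsilon-\bar\varepsilon\mathbf 1$. Change the signs of the columns so that $x_j=-z_ju+\xi_j$, with $z_j\ge0$ and $\xi_j\perp u$. The $z_j$ are independent half-normal variables. The $\xi_j$ are independent standard normal vectors of dimension $N-1$, independent of the $z_j$.

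Since $P(z_j\le t)\ge0.68t$, there are at least $m$ indices with $z_j\le t$, except with probability $\mathrm e^{-cn}$. Let $\mathcal J$ be the first $m$ of them, and put

$$W=\inf\Big\{\sum_{j\in\mathcal J}(\xi_j'a)_+:\ a\perp u,\ \|a\|=1\Big\}.$$

The symmetrization and contraction inequalities (Ledoux and Talagrand 1991) give $EW\ge m/\sqrt{2\pi}-2\sqrt{mN}\ge0.19m$. As a function of the $\xi_j$, $W$ is $\sqrt m$-Lipschitz. By Gaussian concentration, $W\ge m/10$ except with probability $\mathrm e^{-cn}$.

On these events, the polyhedron $\{a\perp u:\ \xi_j'a\le z_j,\ j\in\mathcal J\}$ contains zero and lies in the ball of radius $10t$. It therefore has a vertex $a$, at which $N-1$ linearly independent constraints are active. The corresponding columns span the hyperplane orthogonal to $u+a$. For this model,

$$L(\alpha)\le n\bar\varepsilon^2+\|\varepsilon\|^2\|a\|^2+2(\mu'u)^2+2\|\mu\|^2\|a\|^2 .$$

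Since $E(\mu'u)^2=\|\mu\|^2/N$, this contributes at most $C(1+nt^2)$ to the expectation. On the exceptional events, the empty model contributes at most $C$. This proves the upper bound.

For the lower bound, let $\bar\ell$ be the expectation in the theorem. By rotational invariance, it depends on $\mu$ only through $\|\mu\|$. Average Theorem 4 over $X$ and over a set $\Theta_M$ formed from an orthonormal basis of $\mathbf 1^\perp$, with $d=N$ and $M^2=\|\mu\|^2/N$. By (12) and Jensen's inequality,

$$cn\le C\big(\bar\ell+\bar\ell^{1/3}p^{2/3}\big).$$

Thus $\bar\ell\ge c\min(n,n^3/p^2)$. Also $\bar\ell\ge1$. □

**Proof of Proposition 1.** (a) Rudelson and Vershynin (2015) proved the following. If a random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto any $k$-dimensional subspace has density bounded by $(C_1K)^k$, where $C_1$ is an absolute constant.

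Multiply each $\xi_{j\alpha}^2$ in (2) by $2\pi C_1^2K^2$. Integration against this density bound shows that $E\exp F_\alpha\le1$ still holds. Hence Theorem 1(b) holds with $v$ replaced by $2\pi C_1^2K^2v$. The proofs of Theorem 2(a) and Corollary 1 use normality nowhere else.

(b) Let $d=\lfloor p/2\rfloor$, and let $u_0,\dots,u_d$ now be coordinate vectors of $\mathbb R^n$. Let the design contain the centered and scaled versions of $u_i\pm u_0$, $1\le i\le d$. Take $\mu=\sum_{i=1}^ds_iu_i$ with $s_i=\pm1$, which satisfies (A.1).

The vectors $u_i-\varepsilon_i\varepsilon_0u_0$ span the hyperplane orthogonal to $\varepsilon$ within the span of $u_0,\dots,u_d$. After the intercept is added, the corresponding model satisfies

$$L(\alpha)\le\frac{(\mu'\varepsilon)^2}{d+1}+\frac{(\mathbf 1'\varepsilon)^2}{n-d-1}.$$

Thus $\ell(\mu)\le3$. Under independent uniform signs, each of $y_1,\dots,y_d$ is zero with probability $1/2$, and the corresponding sign then remains uniform given the data. Every estimator therefore has Bayes risk at least $d/2$. □
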